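# Clustering without Symmetry Breaking: Relational Knowledge Distillation Provably Learns a Random Hash of the Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational knowledge distillation (RKD) constrains only the inner products between a student's outputs, yet the student predicts with its largest coordinate. The existing clustering guarantee for this prediction connects the two through a margin assumption. We ask what a student trained by RKD alone actually predicts. Gradient descent from a Gaussian output layer produces a student whose law is invariant under rotations of the outputs. We prove that no such student clusters asymptotically better than a uniformly random hash of the true labels, whatever the teacher, architecture or relational loss. With $K$ balanced classes and $K$ outputs, the clustering error is at least $1/e-o(1)$ with high probability, and an accurate teacher attains this value. We then show that additional outputs can replace the margin assumption. For balanced classes, an RKD minimizer of rank $K$ with $m$ outputs has worst-case expected clustering error

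$$\Theta\Big(\min\Big\{1,\ \frac Km+\varepsilon\,\frac{\log m}{\log(2m/K)}\Big\}\Big),$$

where $\varepsilon$ is the teacher's inter-class edge weight divided by the $(K+1)$th eigenvalue of its Laplacian.

## 1 Introduction

Relational knowledge distillation trains a student to reproduce the similarities that a teacher assigns to pairs of inputs (Park et al., 2019). Dong et al. (2023) identified its population loss with spectral clustering on a graph defined by the teacher. They bounded the clustering error of the student's own prediction $\arg\max_j f(x)_j$ in terms of $\alpha/\lambda_{K+1}$, the weight of inter-class edges divided by a Laplacian eigenvalue.

Their bound assumes that the minimizers have a well-conditioned skeleton and a margin. Some assumption is necessary, because rotating the outputs preserves the loss and changes the prediction. They illustrate this with one unfavorable rotation in a two-class problem, and appeal to supervision to exclude it. Training, however, selects neither the best rotation nor the worst. This leads to our first question:

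> *How well does the student that RKD actually produces cluster the data?*

**(RKD learns a random hash of the classes.)** Under Gaussian initialization, the rotation selected by gradient descent is uniformly random (Proposition 3.3). One might hope that a suitable loss arranges the classes so that most rotations separate them. We show that no arrangement does. Every rotation-invariant student is asymptotically no better than a rule that knows the true class and sends each class to an independent random output (Theorem 4.1). For $K$ balanced classes and $K$ outputs, this rule has expected error $(1-1/K)^K\to1/e$. The bound holds for every class distribution, and RKD with an accurate teacher attains it (Corollary 5.2).

Hash collisions become rare when the table grows, and the clustering error does not penalize splitting a class. This suggests a second question:

> *Can more outputs replace the margin assumption, and how many are needed?*

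**(Wide students cluster, at a rate we determine.)** Consider a student with $K$ features followed by a linear layer with $m$ outputs. We bound its expected clustering error by $O(K/m+\varepsilon\log m/\log(2m/K))$ with no skeleton or margin condition (Theorem 5.1). For balanced classes the bound is optimal for all $\varepsilon$ and all $m\ge K$, once $K$ exceeds an absolute constant (Theorem 5.3). A head of width $O(K)$ therefore amplifies the teacher's error by $\log K$ in the worst case. A head of width $K^{1.01}$ amplifies it by only a constant.

## 2 Related Works

**Relational knowledge distillation.** The closest work is Dong et al. (2023), whose setting and notion of clustering error we adopt. Their Section 4.1 contains the conditional guarantee, and their Appendix C.2 the two-class example. Nguyen Quang et al. (2026) and Han (2026) stress that relational losses leave the student's coordinate frame undetermined. The former show experimentally that the frame of a distillation target affects performance. To our knowledge, neither the clustering error of the trained student nor its dependence on the number of outputs has been determined before.

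**Spectral clustering and rounding.** The structure theorems of Peng et al. (2015) and Macgregor and Sun (2022) place the spectral embedding close to the class indicators. Our Lemma B.1 is a version of this fact for approximate RKD minimizers. Existing guarantees then fit a second model to the embedding, such as $k$-means or a linear probe (HaoChen et al., 2021). We study the prediction with no second stage.

Taking the largest of several random projections is a standard tool in rounding (Charikar et al., 2006; Louis et al., 2012) and hashing (Andoni et al., 2015). The usual estimate of the probability that two nearby vectors are separated gives an error term $\sqrt{\varepsilon\log m}$ in our problem. Our sharp bound is linear in $\varepsilon$. Using more clusters than classes is a familiar empirical device (Ji et al., 2019).

**Symmetry and Gaussian inequalities.** Invariance of gradient descent under rotations of the *inputs* underlies the lower bounds of Ng (2004) and Warmuth et al. (2021). We apply the same principle to the outputs.

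Our lower bound uses a Gaussian product inequality due to Milman, Nakamura and Tsuji, in the form given by Mulgund (2026). It also uses Mulgund's tilting argument, developed for the weak simplex conjecture. The constant $1-1/e$ appears in the work of Hoehner and Kur (2025) on covering a sphere by antipodal caps, which also proceeds through a Gaussian correlation inequality. Argmax cells are not caps: the threshold that one row of a rotation must exceed is random and is set by the other rows, which are dependent on it. Handling this, and obtaining a bound with high probability, is the content of Proposition 4.2.

## 3 Problem Setup

**Notations.** We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $C,c$ denote positive absolute constants, and $C_r$ may depend on $r$. The symbol $\omega_m$ denotes a universal sequence tending to $0$ as $m\to\infty$. Throughout, $m\ge K\ge2$.

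### 3.1 Relational Knowledge Distillation and Clustering Error

Let $P$ be a distribution with full support on a finite set $\mathcal X$, with $|\mathcal X|>K$. The ground truth $y_*:\mathcal X\to[K]$ defines classes $\mathcal X_k$ with masses $p_1\ge\dots\ge p_K>0$. The classes are *balanced* if all masses equal $1/K$.

A teacher is a symmetric kernel $k_T\ge0$ with $\mathbb E_{x'\sim P}\,k_T(x,x')=1$ for all $x$. It defines edge weights $w_{xx'}=P(x)P(x')k_T(x,x')$. Let $D=\operatorname{diag}(P)$, let $\overline W=D^{-1/2}(w_{xx'})D^{-1/2}$, and let $0=\lambda_1\le\lambda_2\le\dots\le2$ be the eigenvalues of $L=I-\overline W$. The inter-class weight is

$$\alpha=\sum_{x,x'}w_{xx'}\mathbf 1\{y_*(x)\ne y_*(x')\}.$$

This is twice the quantity so named by Dong et al. (2023).

A student is a map $f:\mathcal X\to\mathbb R^m$. It predicts $y_f(x)=\arg\max_jf(x)_j$, with ties going to the smallest index. Writing $F=D^{1/2}f(\mathcal X)$, its population RKD loss is

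$$R(f)=\mathbb E_{x,x'\sim P}\big(k_T(x,x')-f(x)^\top f(x')\big)^2=\|\overline W-FF^\top\|_F^2 .$$

The *rank* of $f$ is that of $F$. Let $R_K$ be the minimum of $R$ over students of rank at most $K$. It equals the minimum over students with $K$ outputs.

**Definition 3.1 (Clustering error).** For $y:\mathcal X\to[m]$, let

$$\operatorname{err}(y)=\min_{\sigma:[m]\to[K]}P\{x:\sigma(y(x))\ne y_*(x)\}=1-\sum_{j\le m}\max_{k\le K}P\{y=j,\ y_*=k\},$$

and let $\operatorname{err}(f)=\operatorname{err}(y_f)$. This is the mass of the minority set $M(f)$ of Dong et al. (2023).

### 3.2 Rotation-invariant Students

**Definition 3.2.** A random student $f$ is *rotation-invariant* if $Qf$ has the same law as $f$ for every $Q\in O(m)$.

Such a student also has the same law as $Qf$ for an independent Haar-distributed $Q$.

**Proposition 3.3 (Training preserves invariance).** *Let $f(x)=Ah_\theta(x)+b$. Initialize $A$ with i.i.d. centered Gaussian entries, and $b$ likewise or at zero, independently of each other, of $\theta$ and of the data. Suppose each minibatch loss is differentiable in the parameters and depends on $f$ only through the inner products $f(x)^\top f(x')$. Then every iterate of stochastic gradient descent, with or without momentum and weight decay, is rotation-invariant.*

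*Proof.* The map $(A,b,\theta)\mapsto(QA,Qb,\theta)$ is a linear isometry of the parameter space and preserves every loss. It therefore commutes with each update. It also preserves the initial law, and it sends $f$ to $Qf$. ∎

The proposition covers the empirical RKD loss, the distance and angle losses of Park et al. (2019), and contrastive losses. If $h_\theta$ has $K$ coordinates and the bias is omitted, the student has rank at most $K$.

## 4 Relational Knowledge Distillation as Random Hashing

Let $\pi:[K]\to[m]$ be a uniformly random function. In each occupied output of the rule $\pi\circ y_*$, only the class of smallest index is counted as correct. The expected error of this rule is therefore

$$\mathsf H_m(p)=\sum_{k=1}^Kp_k\Big(1-\big(1-\tfrac1m\big)^{k-1}\Big).$$

For balanced classes with $K\to\infty$ and $K/m\to\tau\in(0,1]$, it tends to $1-(1-e^{-\tau})/\tau$. This equals $1/e$ at $\tau=1$ and is about $\tau/2$ for small $\tau$.

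**Theorem 4.1 (Hashing barrier, proof in Appendix A.2).** *For every population and every rotation-invariant student $f$ with $m$ outputs,*

$$\mathbb E\operatorname{err}(f)\ge\mathsf H_m(p)-\frac{C(\log m)^{3/2}}{\sqrt m}\qquad\text{and}\qquad\mathbb E\big(\mathsf H_m(p)-\operatorname{err}(f)\big)_+\le\omega_m .$$

*In particular, for balanced classes and $m=K\to\infty$, we have $\operatorname{err}(f)\ge1/e-o(1)$ with probability $1-o(1)$.*

The theorem places no condition on the teacher, the rank or the loss. It applies even if the student was trained on the true same-class relation and its features are linearly separable.

The proof reduces to a statement about $n$ points. Let $Q\in O(m)$ be Haar-distributed with rows $q_j$, and write $J(u)=\arg\max_jq_j^\top u$. Let $\bar N(n)=m(1-(1-1/m)^n)$ be the expected number of bins occupied by $n$ independent uniform balls.

**Proposition 4.2 (Occupancy, proof in Appendix A.1).** *For any unit vectors $u_1,\dots,u_n\in\mathbb R^m$ with $n\le m$, the number $N$ of distinct values among $J(u_1),\dots,J(u_n)$ satisfies*

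$$\mathbb EN\le\bar N(n)+\frac{Cn(\log m)^{3/2}}{\sqrt m},\qquad\mathbb E\big(N-\bar N(n)\big)_+\le\omega_m\,n .$$

**Remark 4.3 (Skeletons and consistency).** Take the perfect teacher $k_T(x,x')=K\,\mathbf 1\{y_*(x)=y_*(x')\}$ on balanced classes, with $m=K$. Every minimizer is constant on classes, so it is perfectly consistent under class-preserving augmentations. A skeleton in the sense of Dong et al. (2023) requires all $K$ outputs to be used. By Theorem 4.1, this holds for a vanishing fraction of the minimizers. The supervision that they invoke is thus needed for almost all minimizers when $K$ is large, and a hard consistency constraint cannot substitute for it.

## 5 Clustering with Wide Students

### 5.1 Guarantees without a Margin

Assume $\lambda_{K+1}>0$. For a random student of rank at most $K$, define

$$\Delta=\mathbb E R(f)-R_K,\qquad\varepsilon=\frac{(p_1/p_K)\,\alpha+p_1\Delta}{\lambda_{K+1}} .$$

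The excess loss $\Delta$ accounts for finite samples, limited capacity and incomplete optimization. For exact minimizers on balanced classes, $\varepsilon=\alpha/\lambda_{K+1}$.

**Theorem 5.1 (Wide students, proof in Appendix B.1).** *Every rotation-invariant student of rank at most $K$ satisfies*

$$\mathbb E\operatorname{err}(f)\le C\Big(\frac Km+\varepsilon\,\frac{\log m}{\log(2m/K)}\Big)\tag{1}$$

*and*

$$\mathbb E\operatorname{err}(f)\le(1+\omega_m)\,\mathsf H_m(p)+C\sqrt{\varepsilon\log m}.\tag{2}$$

Bound (2) has the exact leading term. Combining it with Theorem 4.1 through $|t|=t+2(-t)_+$ identifies the error of an accurate student.

**Corollary 5.2 (The barrier is attained).** *In the setting of Theorem 5.1, if $m\to\infty$ and $\varepsilon\log m\to0$, then $\mathbb E|\operatorname{err}(f)-\mathsf H_m(p)|\to0$.*

Bound (1) is linear in $\varepsilon$. Its proof allows a class to be spread over many outputs, and shows that those outputs remain mostly pure.

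### 5.2 Optimality of the Rate

**Theorem 5.3 (Matching lower bound, proof in Appendix B.2).** *There is an absolute constant $K_0$ with the following property. For all $m\ge K\ge K_0$ and $\varepsilon\in[0,1]$, there are a balanced population and a positive semidefinite teacher with $\alpha/\lambda_{K+1}\le\varepsilon$ such that every rotation-invariant student of rank at most $K$ with $R(f)=R_K$ satisfies*

$$\mathbb E\operatorname{err}(f)\ge c\min\Big\{1,\ \frac Km+\varepsilon\,\frac{\log m}{\log(2m/K)}\Big\}.$$

Theorems 5.1 and 5.3 determine the width at which RKD alone reaches error $O(\varepsilon)$. For $\gamma\in(0,1]$, width $m\ge\max\{K/\varepsilon,K^{1+\gamma}\}$ gives expected error $O(\varepsilon/\gamma)$. Conversely, a worst-case guarantee of $A\varepsilon<c$ requires both $m\ge cK/(A\varepsilon)$ and $2m\ge K^{1+c/A}$.

The logarithmic factor has a concrete cause. If the teacher merges about $\varepsilon K$ pairs of classes, the student spends the freed dimensions on nuisance features. A nuisance feature shared by all classes acts as a random bias on the outputs, and draws many classes to the same few.

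**Remark 5.4 (The rank constraint is needed, proof in Appendix B.3).** For every $m\ge2K$, there is a teacher with $\alpha=0$ and $\lambda_{K+1}=1/2$ for which some rotation-invariant minimizer of $R$ over *all* students with $m$ outputs has

$$\mathbb E\operatorname{err}(f)\ge1-\frac1K-C\sqrt{\frac{K\log m}m}.$$

The benefit of width thus depends on keeping the feature dimension at $K$.

## 6 Discussions, Limitations, and Future Directions

A student trained only on relations can represent the classes perfectly and still merge a $1/e$ fraction of them when it predicts. Avoiding this requires either more outputs or a step that breaks rotational symmetry. We have determined the cost of the first option.

Cross-entropy on labels or pseudo-labels, coordinate-wise optimizers such as Adam, and data-dependent rounding all break the symmetry. Theorem 4.1 does not apply to them, and so it does not conflict with semi-supervised experiments that use such terms. How much symmetry breaking suffices is an open question.

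Our results are theoretical, and two of them leave room for improvement. The high-probability part of Theorem 4.1 has no explicit rate. The optimality of (1) is proved for balanced classes and exact minimizers, and we do not claim that its dependence on $p_1/p_K$ or $\Delta$ is sharp.

## A Proofs for Section 4

Throughout the appendices, $Q$ is Haar-distributed with rows $q_j$, and

$$\ell=5\sqrt{\log m},\qquad\eta=\frac{\log m}{\sqrt m},\qquad\psi(s)=\frac{\varphi(s)}{\Phi(s)} .$$

We take $m$ large, since bounded $m$ is absorbed by $C$, $\omega_m$ and $K_0$. Every $o(\cdot)$ refers to $m\to\infty$ and is uniform in the vectors and their number. A subscript indicates a parameter held fixed.

Set $c_n=p_n-p_{n+1}\ge0$, with $p_{K+1}=0$. Summation by parts gives

$$\sum_{n\le K}nc_n=1,\qquad\sum_{n\le K}c_n\bar N(n)=1-\mathsf H_m(p).\tag{3}$$

For $2\le n\le m$, the identity $n-\bar N(n)=\sum_{i<n}(1-(1-1/m)^i)$ gives

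$$\frac{n^2}{8m}\le n-\bar N(n)\le\frac{n^2}m.\tag{4}$$

### A.1 Proof of Proposition 4.2

Call $j$ *occupied* if $j=J(u_k)$ for some $k$. Fix an integer $r\ge1$.

**Step 1: resampling $r$ rows.** Let $g_1,\dots,g_r\sim\mathcal N(0,I_m)$ be independent of each other and of $Q$. For $i=1,\dots,r$ in turn, apply to all rows of the current matrix the reflection that exchanges its $i$th row with $v_i=g_i/\|g_i\|$.

This construction commutes with a simultaneous rotation of all rows and all $g_i$. Hence each intermediate matrix is Haar-distributed, and it is independent of the next Gaussian vector. In round $i$, a current row $q_j$ with $j\ne i$ changes by

$$\frac{q_j^\top v_i}{1-q_i^\top v_i}\,(q_i-v_i).$$

By Lemma C.1(a), with probability $1-C_rm^{-8}$ the following hold in every round: all of $|q_j^\top v_i|$, $|q_j^\top u_k|$ and $|v_i^\top u_k|$ are at most $\ell/\sqrt m$, and $|\|g_i\|-\sqrt m|\le\ell$. A round then changes $\sqrt m\,q_j^\top u_k$, for $j\neq i$, by at most $4\ell^2/\sqrt m=100\eta$. Also $|\sqrt m\,v_i^\top u_k-g_i^\top u_k|\le25\eta$. The rows $q_j'$ of the final matrix $Q'$ therefore satisfy, for all $k$,

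$$|\sqrt m\,q_j'^\top u_k-g_j^\top u_k|\le100r\eta\quad(j\le r),\qquad\sqrt m\,|(q_j'-q_j)^\top u_k|\le100r\eta\quad(j>r).$$

Define the following functions of the original matrix $Q$:

$$M_k=\sqrt m\max_{j>r}q_j^\top u_k,\qquad s_k=\max\{M_k-201r\eta,\ \sqrt{\log m}\},$$

$$\xi_k=-\log\Phi(s_k),\qquad\Lambda=\sum_k\xi_k .$$

We have $\psi(s_k)\le m^{-1/2}<\eta$. By Lemma C.1(d), $s_k=M_k-201r\eta$ for all $k$, except with probability $C_rm^{-7}$. Outside these exceptional events, if $j\le r$ is occupied for $Q'$, then for some $k$

$$g_j^\top u_k\ge M_k-200r\eta>s_k+\psi(s_k).$$

Given $Q$, the events "$g_j^\top u_k>s_k+\psi(s_k)$ for some $k$" are independent over $j\le r$. By Lemma C.2, each has probability at most $1-e^{-\Lambda}$. Since $Q'$ is Haar-distributed,

$$\mathbb P(1,\dots,r\text{ are all occupied})\le\mathbb E(1-e^{-\Lambda})^r+C_rm^{-7}.\tag{5}$$

**Step 2: the expectation bound.** Use the coupling of Lemma C.1(c) for one or two of the vectors $u_k$. Put

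$$M_k^G=\max_{j>r}(Gu_k)_j,\qquad\zeta_k=-(m-r)\log\Phi(M_k^G).$$

Then $\zeta_k$ is exactly a standard exponential variable. Except with probability $C_rm^{-8}$, we have $1.2\sqrt{\log m}\le M_k\le\ell$ and $|s_k-M_k^G|\le C_r\eta$. On this event, Lemma C.1(b) and the expansion $-\log\Phi=\bar\Phi\cdot(1+O(\bar\Phi))$ give $|m\xi_k-\zeta_k|\le C_r\eta\ell\,\zeta_k$. Since $0\le\xi_k\le1$ always,

$$\|m\xi_k-\zeta_k\|_{L^2}\le C_r\eta\ell.\tag{6}$$

In particular, $|\mathbb E\Lambda-n/m|\le C_r\eta\ell\,n/m$. Take $r=1$ in (5), and use exchangeability of the rows and Jensen's inequality:

$$\mathbb EN\le m(1-e^{-\mathbb E\Lambda})+Cm^{-6}\le m(1-e^{-n/m})+Cn\eta\ell\le\bar N(n)+Cn\eta\ell .$$

This is the first claim.

**Step 3: the upper tail for spread families.** Call the family *spread* if each vector has fewer than $\sqrt m$ members of the family within distance $1/100$.

Suppose $\|u_k-u_l\|>1/100$, so that $\rho=u_k^\top u_l\le\rho_0$ for an absolute constant $\rho_0<1$. Then $\zeta_k$ and $\zeta_l$ are asymptotically independent, as in Sibuya (1960). To check this uniformly, fix $a,a'>0$. Choose $t,t'$ with $\Phi(t)^{m-r}=e^{-a}$ and $\Phi(t')^{m-r}=e^{-a'}$. Both are $(1+o(1))\sqrt{2\log m}$. For standard normal variables $Z,Z'$ with correlation $\rho$,

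$$\mathbb P(Z>t,\,Z'>t')\le\exp\Big(-\frac{(t+t')^2}{4(1+\rho_0)}\Big)=o(1/m).$$

Consequently,

$$\mathbb P(\zeta_k>a,\,\zeta_l>a')=\mathbb P(Z\le t,\,Z'\le t')^{m-r}\to e^{-a-a'},$$

uniformly in $\rho\le\rho_0$. These probabilities are dominated by $e^{-\max\{a,a'\}}$. Integrating over $a,a'$ gives $\operatorname{Cov}(\zeta_k,\zeta_l)=o_r(1)$.

By (6), $\operatorname{Cov}(m\xi_k,m\xi_l)$ is $o_r(1)$ for such pairs and at most $C_r$ for all pairs. For a spread family, $\operatorname{Var}\Lambda\le C_rm^{-1/2}+o_r(1)$, so $\Lambda-n/m\to0$ in $L^2$.

Put $\beta=1-e^{-n/m}$. Since $r$ uniformly chosen outputs are distinct with probability at least $1-r^2/m$, inequality (5) yields $\mathbb E(N/m)^r\le\beta^r+o_r(1)$. For $\delta>0$, Markov's inequality gives

$$\mathbb P(N/m\ge\beta+\delta)\le(1+\delta)^{-r}+o_r(1)\,\delta^{-r}.$$

Let $m\to\infty$ and then $r\to\infty$. As $m\beta\le\bar N(n)$ and $N\le m$, we obtain $\mathbb E(N-\bar N(n))_+=o(m)$ for spread families.

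**Step 4: general families.** While some remaining vector $u$ has at least $\sqrt m$ remaining vectors within distance $1/100$, remove them as a group with center $u$. There are at most $\sqrt m$ groups, and the remainder is spread.

By Lemma C.1(a) and (d), with probability $1-Cm^{-7}$ every removed $u_k$ and its center $u$ satisfy

$$\sqrt m\max_jq_j^\top u_k\ge1.2\sqrt{\log m},\qquad\sqrt m\max_j|q_j^\top(u_k-u)|\le\ell/100 .$$

Then $J(u_k)$ lies in the set $\{j:\sqrt m\,q_j^\top u\ge1.15\sqrt{\log m}\}$. This set has expected size at most $m^{1-1.15^2/2}\le m^{0.34}$. All groups together thus occupy $O(m^{0.84})$ outputs in expectation. Since $\bar N$ is increasing, Step 3 gives $\mathbb E(N-\bar N(n))_+=o(m)$ for every family.

Finally, $(N-\bar N(n))_+\le n^2/m$ by (4). The geometric mean of the two bounds is $o(1)\,n$. ∎

### A.2 Proof of Theorem 4.1

We may assume that $f$ never vanishes. Indeed, nonzero outputs almost surely have no ties, and the law of $f$ is invariant under permutations of the outputs. So the law of $\operatorname{err}(f)$ is unchanged if all zero outputs are replaced by one independent uniform unit vector. The resulting student is still rotation-invariant.

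Replace $f$ by $Qf$ and condition on $f$. Independently draw $x_k\sim P(\cdot\mid\mathcal X_k)$, and let $u_k=f(x_k)/\|f(x_k)\|$. Let $N_n$ be the number of outputs occupied by $u_1,\dots,u_n$. By convexity of the maximum,

$$1-\operatorname{err}(Qf)=\sum_j\max_kp_k\,\mathbb P_x(J(u_k)=j)\le\mathbb E_x\sum_j\max_kp_k\mathbf 1\{J(u_k)=j\}=\mathbb E_x\sum_nc_nN_n .$$

The last equality holds because an output first occupied by $u_k$ contributes $p_k=\sum_{n\ge k}c_n$. By (3),

$$\mathsf H_m(p)-\operatorname{err}(Qf)\le\mathbb E_x\sum_nc_n\big(N_n-\bar N(n)\big).$$

Both claims follow from Proposition 4.2, convexity of $t\mapsto t_+$, and $\sum_nnc_n=1$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

**Lemma B.1 (Alignment).** *Let $f$ be deterministic with rank at most $K$. There are orthonormal $e_1,\dots,e_K\in\mathbb R^m$ such that*

$$\delta(x)=\Big\|\frac{f(x)}{\|f(x)\|}-e_{y_*(x)}\Big\|,$$

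*with $\delta(x)=2$ when $f(x)=0$, satisfies $\mathbb E_x\,\delta(x)^2\le C\varepsilon$.*

*Proof.* Choose an orthonormal basis of a $K$-dimensional subspace containing the outputs, so that $F$ has $K$ columns. Expanding the loss gives

$$R(f)=\|\overline W\|_F^2-K+\|F^\top F-I\|_F^2+2\operatorname{tr}(F^\top LF).$$

Let $Y$ have the orthonormal columns $D^{1/2}\mathbf 1_{\mathcal X_k}/\sqrt{p_k}$. Then $\operatorname{tr}(Y^\top LY)\le\alpha/p_K$. The student corresponding to $Y$ has loss at least $R_K$, so

$$\|F^\top F-I\|_F^2+2\operatorname{tr}(F^\top LF)\le B:=2\alpha/p_K+\Delta .$$

Write $F=U(F^\top F)^{1/2}$, where $U$ has orthonormal columns. Since $|s-1|\le|s^2-1|$ for $s\ge0$, we have $\|F-U\|_F^2\le B$.

Let the columns of $V$ be the first $K$ orthonormal eigenvectors of $L$, and let $\Pi^\perp=I-VV^\top$. Both $\|\Pi^\perp F\|_F^2$ and $\|\Pi^\perp Y\|_F^2$ are at most $B/(2\lambda_{K+1})$. As $\lambda_{K+1}\le2$, it follows that $\|\Pi^\perp U\|_F^2\le CB/\lambda_{K+1}$.

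For any matrix $S$ with $K$ orthonormal columns, let $\theta_i$ be its principal angles with $V$. Then

$$\min_{O\in O(K)}\|S-VO\|_F^2=2\sum_i(1-\cos\theta_i)\le2\|\Pi^\perp S\|_F^2.$$

Applying this to $U$ and to $Y$ gives $O\in O(K)$ with $\|F-YO\|_F^2\le CB/\lambda_{K+1}$. Equivalently, there are orthonormal $e_k$ with

$$\mathbb E_x\big\|f(x)-e_{y_*(x)}/\sqrt{p_{y_*(x)}}\big\|^2\le CB/\lambda_{K+1}.$$

Finally, for $y=y_*(x)$ we have $\delta(x)\le2\sqrt{p_y}\,\|f(x)-e_y/\sqrt{p_y}\|$, and $p_1B/\lambda_{K+1}\le2\varepsilon$. ∎

**Lemma B.2 (Decoding an output).** *Let $e_1,\dots,e_K\in\mathbb R^m$ be orthonormal, and put $\sigma(j)=\arg\max_kq_j^\top e_k$. If $u$ is a unit vector with $\|u-e_y\|=\delta$, then*

$$\mathbb P\big(\sigma(J(u))\ne y\big)\le C\Big(\frac Km+\delta^2\frac{\log m}{\log(2m/K)}\Big).$$

*Proof.* Since $\log m\ge\log(2m/K)$, we may assume $\delta\le1/20$.

In Lemma C.1(e), represent $z=g/\|g\|$ and $w=g'/\|g'\|$. Here $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb R^m$ and $u^\perp$. The winning row $q_{J(u)}$ is then a positive multiple of $Tu+g'$, where $T=\|g'\|z_J/\sqrt{1-z_J^2}$.

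Let $M=\max_jg_j$ and $\tau=3\ell/\sqrt m$. Except with probability $Cm^{-8}$, we have $M\ge0$ and

$$T\ge M\|g'\|/\|g\|\ge(1-\tau)M.$$

Put $a_k=u^\top e_k$. Then $a_y=1-\delta^2/2$ and $\sum_{k\ne y}a_k^2\le\delta^2$. For $k\ne y$, let $n_k=(e_y-e_k)/\sqrt2$ and $\gamma_k=n_k^\top u$, so that

$$\sqrt2\,\gamma_k\ge1-\delta^2/2-|a_k|>0 .$$

A decoding error requires $T\gamma_k+n_k^\top g'\le0$ for some $k\ne y$. The variable $n_k^\top g'$ has law $\mathcal N(0,1-\gamma_k^2)$ and is independent of $M$. Thus the error probability is at most

$$Cm^{-8}+\sum_{k\ne y}\mathbb E\big[\bar\Phi(\theta_kM)\mathbf 1\{M\ge0\}\big],\qquad\theta_k=(1-\tau)\min\Big\{1,\frac{\gamma_k}{\sqrt{1-\gamma_k^2}}\Big\}.$$

The bound on $\gamma_k$ gives $\theta_k^2\ge1-2\tau-2\delta^2-4|a_k|\ge1/4$.

By Lemma C.1(b), $\bar\Phi(\theta t)\le C\bar\Phi(t)^{\theta^2}$ for $t\ge0$ and $\theta\in[1/2,1]$. Since $\mathbb E\bar\Phi(M)=1/(m+1)$, Jensen's inequality bounds the $k$th term by

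$$Cm^{-\theta_k^2}\le Cm^{-1+2\delta^2+4|a_k|},$$

where we used $m^{2\tau}\le C$.

The terms with $|a_k|\le1/\log m$ sum to at most $C(K/m)m^{2\delta^2}$. There are at most $\delta^2\log^2m$ other terms, each at most $Cm^{-1/2}$, so they sum to at most $C\delta^2$.

With $s=2\delta^2\log m$ and $t=\log(2m/K)$, the error probability is therefore at most $C\min\{1,e^{s-t}\}+C\delta^2$. Convexity of the exponential on $[0,t]$ gives $\min\{1,e^{s-t}\}\le e^{-t}+s/t$, which completes the proof. ∎

**Lemma B.3 (Orthonormal vectors hash uniformly).** *For $n\le m$ orthonormal vectors, $\mathbb E(n-N)=(1+o(1))(n-\bar N(n))$.*

*Proof.* The case $n=1$ is trivial. Let $P_r$ be the probability that $r$ orthonormal vectors all have the same output.

Let $Z$ be standard normal, and let $M$ be the maximum of $m-1$ further independent copies. By Lemma C.1(c),

$$\mathbb P(Z\ge M+C_r\eta)^r-C_rm^{-r-7}\le P_r/m\le\mathbb P(Z\ge M-C_r\eta)^r+C_rm^{-r-7}.$$

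We have $\mathbb E\bar\Phi(M)=1/m$, and $|M|\le\ell$ except with probability $Cm^{-8}$. Lemma C.1(b) then gives $P_r=(1+o_r(1))m^{1-r}$.

An output containing $t\ge1$ vectors contributes $t-1=\sum_{r\ge2}(-1)^r\binom tr$ to $n-N$. Discarding the terms with $r\ge r_0$ changes this sum by at most $\binom t{r_0}$. Hence

$$\Big|\mathbb E(n-N)-\sum_{2\le r<r_0}(-1)^r\binom nrP_r\Big|\le\binom n{r_0}P_{r_0}.$$

The same inequality holds for $n-\bar N(n)$, with $m^{1-r}$ in place of $P_r$. Since $\binom nrm^{1-r}\le n^2/(m\,r!)$, the two expectations differ by at most $(o_{r_0}(1)+3/r_0!)\,n^2/m$. Apply (4), and let $m\to\infty$ and then $r_0\to\infty$. ∎

*Proof of Theorem 5.1.* Replace $f$ by $Qf$ and condition on $f$. Both bounds are concave in $\Delta$, so it suffices to treat deterministic $f$. Take $e_k$ and $\delta(x)$ from Lemma B.1. Points with $f(x)=0$ are counted as errors, and they have mass at most $\mathbb E_x\delta(x)^2$.

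For (1), use the map $\sigma$ of Lemma B.2 in Definition 3.1, and average that lemma over $x$.

For (2), let $\pi_Q(k)=J(e_k)$. Then

$$\operatorname{err}(Qf)\le\operatorname{err}(\pi_Q\circ y_*)+P\{x:y_{Qf}(x)\ne J(e_{y_*(x)})\}.$$

As in Appendix A.2, the first term equals $\sum_nc_n(n-N_n)$, where $N_n$ counts the outputs occupied by $e_1,\dots,e_n$. By Lemma B.3 and (3), its expectation is $(1+o(1))\mathsf H_m(p)$. By Lemma C.3, the second term has expectation at most $C\sqrt{\log m}\;\mathbb E_x\delta(x)\le C\sqrt{\varepsilon\log m}$. ∎

### B.2 Proof of Theorem 5.3

**Lemma B.4 (A shared direction causes collisions).** *Let $u_1,\dots,u_n\in\mathbb R^m$, with $n<m$, be unit vectors whose pairwise inner products all equal $\rho^2$, where $0<\rho<1$. If $m$ is large and $\rho^2\log m\ge36\log(2m/n)$, then $\mathbb EN\le n/2$.*

*Proof.* The law of $N$ depends only on the Gram matrix. We may therefore take $u_k=\sqrt{1-\rho^2}\,e_k+\rho e_0$, with $e_0,\dots,e_n$ orthonormal. By Lemma C.1(e),

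$$q_{J(u_k)}^\top e_0=\rho z_J+\sqrt{1-z_J^2}\;w^\top e_0 .$$

By Lemma C.1(a) and (d), with probability at least $3/4$ we have both $\sqrt m\,z_J\ge\sqrt{\log m}$ and $\sqrt m\,w^\top e_0\ge-3$. In that case,

$$\sqrt m\,q_{J(u_k)}^\top e_0\ge6\sqrt{\log(2m/n)}-3\ge t:=\sqrt{2\log(4m/n)} .$$

The expected number of rows with $\sqrt m\,q_j^\top e_0\ge t$ is at most $me^{-t^2/2}=n/4$. The expected number of vectors whose output is not one of these rows is also at most $n/4$. ∎

*Proof of Theorem 5.3.* Put $\Gamma=\log m/\log(2m/K)\ge1$. It suffices to attain each of $K/m$ and $\min\{1,\varepsilon\Gamma\}$ up to a constant factor.

We use three teachers. For each, the $K$th largest eigenvalue of $\overline W$ is strictly larger than the next. By the Eckart–Young theorem, the rank-$K$ minimizer is then unique up to rotation.

**A perfect teacher.** Take two equally likely points per class and $k_T=K\mathbf 1\{y_*(x)=y_*(x')\}$. Then $\alpha=0$ and $\lambda_{K+1}=1$. The minimizer sends the classes to orthogonal vectors. Lemma B.3 and (4) give $\mathbb E\operatorname{err}(f)\ge cK/m$.

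**A noisy teacher.** Let $\varepsilon>0$ and $\mathcal X=[K]^2$, with $y_*(k,l)=k$. Draw $l$ uniformly. Set $k=l$ with probability $1-\varepsilon/2$, and otherwise draw $k$ uniformly. Let $k_T=K\mathbf 1\{l=l'\}$. Then $\alpha\le\varepsilon$ and $\lambda_{K+1}=1$. The minimizer depends only on $l$, so its error is at least $(\varepsilon/2)(1-1/K)\ge\varepsilon/4$.

These two teachers settle the case $\Gamma\le144$. If $\Gamma>144$, then $m\le K^{3/2}$ and $\Gamma\le C\log K$. If in addition $\varepsilon\le8/K$, then $\varepsilon\Gamma\le CK/m$, and the perfect teacher suffices. It remains to treat $\Gamma>144$ and $\varepsilon>8/K$.

**A teacher with nuisance features.** Put

$$\varepsilon'=\min\{\varepsilon,1/\Gamma\},\qquad d=\lfloor K\varepsilon'/8\rfloor,\qquad a=\frac dK,\qquad\theta=\frac{a\Gamma}{400}.$$

For large $K$ we have $d\ge1$. Hence $\varepsilon'/16\le a\le\varepsilon'/8$ and $0<\theta<1$.

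A point is a pair $x=(k,z)$ with label $k$, where $k$ is uniform on $[K]$ and $z\in\mathbb R^d$ is independent of $k$. With probability $1-\theta$, $z=0$. Otherwise $z$ is uniform on the $2d$ signed coordinate vectors of length $\sqrt{d/\theta}$. Thus $\mathbb Ez=0$ and $\mathbb Ezz^\top=I_d$.

Group the classes into $K-d$ blocks, namely $\{1,2\},\dots,\{2d-1,2d\}$ and $n=K-2d\ge3K/4$ singletons. Let $k_B(x,x')$ be the reciprocal of the block's mass if $x$ and $x'$ lie in the same block, and $0$ otherwise. Define

$$k_T(x,x')=a+\frac{1-a}2\Big(k_B(x,x')+\frac{\mathbf 1\{x=x'\}}{P(x)}\Big)+\frac{a\theta}d\,z^\top z' .$$

This kernel is positive semidefinite and has mean one in $x'$. It is nonnegative because $|z^\top z'|\le d/\theta$. Its integral operator on $L^2(P)$, which is similar to $\overline W$, has the following spectrum.

| Eigenspace | Dimension | Eigenvalue |
|---|---|---|
| constants | $1$ | $1$ |
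| block-constant functions of mean zero | $K-d-1$ | $1-a$ |
| coordinates of $z$ | $d$ | $\nu=(1-a)/2+a\theta/d$ |
| orthogonal complement | the rest | $(1-a)/2$ |

Here $7/16\le\nu\le9/16<1-a$. The first three rows therefore give the top $K$ eigenvalues, and $\lambda_{K+1}\ge1/2$.

The constant term contributes at most $a$ to $\alpha$, and the block term at most $a/2$. The other two terms contribute nothing. Hence $\alpha/\lambda_{K+1}\le3a\le\varepsilon$.

Every rank-$K$ minimizer satisfies

$$f(x)^\top f(x')=a+(1-a)k_B(x,x')+\nu z^\top z' .$$

Fix $z\ne0$, and consider the $n$ points $(k,z)$ in singleton blocks. Put $A=a+\nu d/\theta$, so that $A\ge175K/\Gamma$. The normalized outputs of these points have common inner product

$$\rho^2=\frac A{A+(1-a)K}\ge\frac12\min\Big\{1,\frac{175}\Gamma\Big\}\ge\frac{72}\Gamma .$$

Since $\log(2m/n)\le2\log(2m/K)$, Lemma B.4 applies. In expectation, these $n$ points occupy at most $n/2$ outputs.

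The points have distinct labels and equal masses, and any map from outputs to labels is correct on at most one of them per output. Summing over $z\ne0$ gives

$$\mathbb E\operatorname{err}(f)\ge\theta\,\frac n{2K}\ge\frac{3\theta}8\ge c\min\{1,\varepsilon\Gamma\}.\qquad∎$$

### B.3 Proof of Remark 5.4

Let $x=(k,z)$ have label $k$, where $k$ is uniform on $[K]$ and $z$ is independent and uniform on the signed coordinate unit vectors of $\mathbb R^{m-K}$. Take

$$k_T(x,x')=\tfrac12\big(K\mathbf 1\{k=k'\}+|\mathcal X|\,\mathbf 1\{x=x'\}\big).$$

Then $\alpha=0$. The eigenvalues of $\overline W$ are $1$ on functions of the class and $1/2$ on their orthogonal complement. With $e_k$ the standard basis of $\mathbb R^K$, the student

$$f_0(k,z)=\big(\sqrt K\,e_k,\ \sqrt{(m-K)/2}\;z\big)$$

therefore minimizes $R$, and so does $f=Qf_0$.

The direction of $f_0(k,z)$ is within $2\sqrt{K/m}$ of $(0,z)$. By Lemma C.3, $y_f$ agrees with a function of $z$ alone outside a set of expected mass $C\sqrt{K\log m/m}$. Every function of $z$ has clustering error $1-1/K$. ∎

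## C Technical Lemmas

**Lemma C.1 (Standard estimates).** *Let $m$ be large and $r$ fixed.*

*(a) If $z$ is uniform on the unit sphere of $\mathbb R^d$, then $\mathbb P(\sqrt d\,z_1\ge t)\le e^{-t^2/2}$ for $t\ge0$. If $g\sim\mathcal N(0,I_d)$, then $\mathbb P(|\|g\|-\sqrt d|>\ell)\le2m^{-8}$.*

*(b) For $t\ge0$, $\bar\Phi(t)$ is within a constant factor of $e^{-t^2/2}/(1+t)$. For all real $t,h$,*

$$|\log\bar\Phi(t+h)-\log\bar\Phi(t)|\le|h|(1+|t|+|h|).$$

*(c) Given unit vectors $u_1,\dots,u_r$, one can couple $Q$ with a standard Gaussian matrix $G$ so that $\max_i\|\sqrt m\,Qu_i-Gu_i\|_\infty\le C_r\eta$ with probability $1-C_rm^{-r-7}$.*

*(d) For a unit vector $u$, $\mathbb P(\sqrt m\max_{j>r}q_j^\top u<1.2\sqrt{\log m})\le C_rm^{-8}$.*

*(e) For a unit vector $u$, let $z=Qu$ and $J=J(u)$. Then $z$ is uniform on the sphere, and $q_J=z_Ju+\sqrt{1-z_J^2}\,w$, where $w$ is uniform on the unit sphere of $u^\perp$ and independent of $z$.*

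*Proof.* Part (a) is spherical and Gaussian concentration. Part (b) consists of the usual bounds on the Mills ratio.

For (c), restrict to the span of the $u_i$. There $G$ has at most $r$ columns, and we may take $Q=G(G^\top G)^{-1/2}$. With the stated probability, all entries of $G$ are at most $C_r\sqrt{\log m}$ in absolute value, and $\|G^\top G/m-I\|\le C_r\sqrt{\log m/m}$. Every row of $G((G^\top G/m)^{-1/2}-I)$ then has norm at most $C_r\eta$.

Part (d) follows from (c) and the bound $\Phi(1.3\sqrt{\log m})^{m-r}\le\exp(-m^{0.1})$.

For (e), condition on $z$, which determines $J$. The restriction of $Q$ to $u^\perp$ is then a uniformly random isometry onto $z^\perp$. ∎

The next lemma is a consequence of the following results of Mulgund (2026, Lemmas 4.1 and 5.2, Proposition 5.3). The proof is his tilting argument, applied with unequal thresholds.

- Let $X$ be a centered Gaussian vector with unit variances and any covariance. If $h_k\ge0$ are bounded and log-concave, with $\mathbb Eh_k(X_k)>0$ and $\mathbb E[X_kh_k(X_k)]=0$, then $\mathbb E\prod_kh_k(X_k)\ge\prod_k\mathbb Eh_k(X_k)$.
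- The formula $\mathcal F(s+\psi(s))=\log\Phi(s)+\psi(s)^2/2$, for $s\in\mathbb R$, defines a differentiable increasing bijection $\mathcal F:(0,\infty)\to(-\infty,0)$. For $b>0$, the function $h(t)=e^{\mathcal F'(b)t}\mathbf 1\{t\le b\}$ satisfies the hypotheses above and has Gaussian integral $e^{\mathcal F(b)}$.

**Lemma C.2 (One-sided product bound).** *For unit vectors $u_k$, real numbers $s_k$ and $g\sim\mathcal N(0,I_m)$,*

$$\mathbb P\big(g^\top u_k\le s_k+\psi(s_k)\text{ for all }k\big)\ge\prod_k\Phi(s_k).$$

*Proof.* Put $t_k=s_k+\psi(s_k)>0$, and consider

$$\mathcal J(v)=\sum_k\mathcal F(t_k+u_k^\top v)-\frac{\|v\|^2}2$$

on the open set where all arguments of $\mathcal F$ are positive. This set contains $0$, and $\mathcal J$ tends to $-\infty$ at its boundary and at infinity. So $\mathcal J$ has a maximizer $v$. With $b_k=t_k+u_k^\top v$, stationarity reads $v=\sum_k\mathcal F'(b_k)u_k$.

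A Gaussian change of measure and the product inequality give

$$e^{\|v\|^2/2}\,\mathbb P(g^\top u_k\le t_k\ \forall k)=\mathbb E\prod_ke^{\mathcal F'(b_k)\,g^\top u_k}\mathbf 1\{g^\top u_k\le b_k\}\ge\prod_ke^{\mathcal F(b_k)} .$$

The logarithm of the probability is therefore at least $\mathcal J(v)\ge\mathcal J(0)\ge\sum_k\log\Phi(s_k)$. ∎

**Lemma C.3 (Nearby vectors).** *For unit vectors $u,e$, we have $\mathbb P(J(u)\ne J(e))\le C\|u-e\|\sqrt{\log m}$.*

*Proof.* Let $B\in\mathbb R^{m\times2}$ be an orthonormal basis of a plane containing $u$ and $e$. As $v$ goes around the unit circle of this plane, $J(v)$ changes $V$ times, where $V$ is the number of vertices of the convex hull of the rows of $QB$.

The matrix $QB$ has the law of $G(G^\top G)^{-1/2}$ for a standard Gaussian $G\in\mathbb R^{m\times2}$. Hence $V$ is distributed as the number of vertices of the convex hull of $m$ independent standard Gaussian points in the plane. Rényi and Sulanke (1963) proved that this number has expectation $O(\sqrt{\log m})$.

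By invariance, the expected number of changes along an arc of length $\vartheta$ is $\vartheta\,\mathbb EV/(2\pi)$. The shorter arc from $u$ to $e$ has length at most $\frac\pi2\|u-e\|$. ∎
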